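# A Classification of the Convergence Speeds of Analytic Iterative Methods at an Attracting Fixed Point in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local convergence theorems bound the norm of the error from above. They do not give the true speed of a method, which can differ between components. We determine all possible speeds for an analytic iteration in $m$ variables, near a fixed point where the derivative has spectral radius less than one. Take any analytic function of the iterates, such as a component or a residual. Either it is exact after finitely many steps, or its number of correct digits after $n$ steps, in the worst case over a small ball of initial points, lies between two constant multiples of $n^k\rho^n$. Here $k\ge0$ is an integer and $\rho\ge1$ is a weak Perron number. One iteration has at most $m$ such speeds, and every pair $(\rho,k)\ne(1,0)$ occurs for some iteration. The same estimate holds for almost every nearby initial point, up to a factor $\log n$. The classification fails in infinite-dimensional Banach spaces.

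**Keywords:** iterative method; order of convergence; componentwise error; attracting fixed point; valuation

**MSC:** 65H10; 65J15; 32H50; 13A18

## 1. Introduction

Nonlinear models usually lead to an equation

$$F(x)=0,\tag{1}$$

whose solution $x^*$ has to be approximated by iteration. Newton's method is the standard choice, and many faster variants exist. Behl, Argyros and Alharbi [1] gave convergence conditions for the following family of Xiao and Yin [2], where $\alpha\neq0$ and $l\ge1$:

$$\begin{aligned}
y_n&=x_n-\alpha F'(x_n)^{-1}F(x_n),\qquad A_n=\tfrac1{2\alpha}F'(y_n)+\big(1-\tfrac1{2\alpha}\big)F'(x_n),\\
z_n^{(1)}&=x_n-A_n^{-1}F(x_n),\\
z_n^{(i+1)}&=z_n^{(i)}-\big(2A_n^{-1}-F'(x_n)^{-1}\big)F(z_n^{(i)})\quad(1\le i\le l),\qquad x_{n+1}=z_n^{(l+1)}.
\end{aligned}\tag{2}$$

One of their aims was to know in advance how many steps a given tolerance requires.

If (1) is a finite analytic system and $F'(x^*)$ is invertible, then (2) has the form

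$$x_{n+1}=f(x_n),\tag{3}$$

with $f$ analytic near $x^*$. A method that analytically updates auxiliary variables, such as an approximate Jacobian, also has this form once they are included in $x$. We study (3) in general.

### 1.1. Motivation

- $(Q_1)$ The usual error bounds [1,3], including those for coupled sequences [4], are one-sided. They give a sufficient number of steps, which may not be the necessary one.
- $(Q_2)$ A norm sees only the slowest component. With auxiliary variables, that component may say little about the error in the unknowns of (1).
- $(Q_3)$ An order alone does not describe a speed. Finer scales are needed [5], and one would like to know which of them analytic methods can produce.
- $(Q_4)$ The exact results known to us concern the slowest rate or special maps. For dominant superattracting germs in two variables, Favre and Jonsson [6] proved that the number of correct digits of the whole vector is comparable to $\rho^n$, with $\rho$ a quadratic integer. See [7,8] for refinements and extensions in dimension two, and [9] for the question of higher dimensions. Germs with special leading terms are treated in [10,11], and planar skew products in [12].
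- $(Q_5)$ The analysis in [1] is set in Banach spaces. It is natural to ask whether exact speeds obey the same rules there.

### 1.2. Novelty

For an analytic iteration in $m$ variables at an attracting fixed point, we obtain the following.

- $(Q_1)'$ The upper and lower bounds on the number of correct digits match up to constant factors. When $\rho>1$, they give the worst-case number of steps up to an additive constant (Corollary 1).
- $(Q_2)'$ Every analytic function of the iterates is covered. At most $m$ speeds occur, and a chain of prime ideals sorts the functions by speed (Theorem 1).
- $(Q_3)'$ Apart from finite termination, the possible speeds are exactly the sequences $n^k\rho^n$ described in the abstract (Theorem 1 and Proposition 1). For example, $n\log n$, $n^{3/2}$, $e^{\sqrt n}$ and $2^n\log n$ are impossible.
- $(Q_4)'$ The dimension is arbitrary, and $f$ need not be dominant or superattracting.
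- $(Q_5)'$ Finite dimension is necessary, even for Newton's method on a quadratic equation (Example 4).

Several ideas come from earlier work. Finding an attraction rate from a fixed point on a space of valuations is due to [6]. Deducing algebraicity from the rank of a value group appears, for polynomial maps with a spectral gap, in [13,14]. Lemma 1 is a relative form of an argument used to construct Green functions of rational maps [15]. Propositions 3 and 5 link consecutive levels of the chain, and together they produce the exact power $n^k$.

Section 2 states the results. Sections 3 and 4 prove the upper and lower error bounds. Section 5 contains examples, and Section 6 the conclusions.

## 2. Local Analysis

Suppose the following:

- $(H_1)$ The map $f$ is holomorphic near $x^*=0\in\mathbb C^m$, takes values in $\mathbb C^m$, and satisfies $f(0)=0$.
- $(H_2)$ The spectral radius of $f'(0)$ is less than one.

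**Remark 1.** A real analytic iteration extends to complex arguments, so it is included. For (2) at a simple zero, $f'(0)=0$.

After a linear change of coordinates, real if $f$ is real, there is $\theta\in(0,1)$ with $\|f(x)\|\le\theta\|x\|$ near $0$. Let $B=B_r$ be the open Euclidean ball of small radius $r$ about $0$.

Let $\mathcal O$ be the ring of convergent power series at $0$. Write $\mathfrak m$ for its maximal ideal, $\operatorname{ord}$ for the order of vanishing at $0$, and $\varphi g=g\circ f$. The error in an analytic quantity $G$ is $g=G-G(0)\in\mathfrak m$. We measure its number of correct digits by

$$\ell_n(g)=-\log\sup_{x_0\in B}|g(x_n)|.$$

The notation $a_n\asymp b_n$ means that $a_n/b_n$ lies between two positive constants for large $n$. The letters $C$ and $\delta$ denote positive constants independent of $n$, which may change from line to line. A *weak Perron number* is a real algebraic integer $\rho\ge1$ whose conjugates all have modulus at most $\rho$.

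**Theorem 1.** *Suppose that $(H_1)$ and $(H_2)$ hold. There are an integer $0\le s\le m$, prime ideals*

$$\mathfrak m=P_0\supsetneq P_1\supsetneq\dots\supsetneq P_s$$

*of $\mathcal O$, and weak Perron numbers $1=\rho_0\le\rho_1\le\dots\le\rho_s$ with the following properties. Let $k_j$ be the number of indices $i$ with $0\le i<j$ and $\rho_i=\rho_j$.*

*(a) A germ $g$ belongs to $P_s$ if and only if $g\circ f^n=0$ for some $n$.*

*(b) If $g\in P_{j-1}\setminus P_j$, then for every sufficiently small $r$,*

$$\ell_n(g)\asymp n^{k_j}\rho_j^{\,n}.$$

*(c) For the same $g$, we have $\operatorname{ord}(g\circ f^n)\asymp n^{k_j}\rho_j^n$ if $\rho_j>1$, and $\operatorname{ord}(g\circ f^n)\asymp n^{k_j-1}$ if $\rho_j=1$.*

*(d) The degrees over $\mathbb Q$ satisfy $\deg\rho_1+\dots+\deg\rho_s\le m$.*

The proof is completed at the end of Section 4. We first draw two consequences.

**Corollary 1.** *Suppose that $(H_1)$ and $(H_2)$ hold. Let $g=(g_1,\dots,g_p)$ have components in $\mathfrak m$, not all in $P_s$. Let $j$ be the least index such that some component is outside $P_j$, and put $(\rho,k)=(\rho_j,k_j)$. Let $r$ be small.*

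*(i) Let $N(L)$ be the least $n$ such that $\|g(x_n)\|\le e^{-L}$ for all $x_0\in B$. As $L\to\infty$,*

$$N(L)=\frac{\log L-k\log\log L}{\log\rho}+O(1)\quad(\rho>1),\qquad N(L)\asymp L^{1/k}\quad(\rho=1).$$

*(ii) For almost every $x_0\in B_{r/4}$, and also for almost every real $x_0\in B_{r/4}$, all large $n$ satisfy*

$$\delta\, n^k\rho^n\le-\log\|g(x_n)\|\le C\,n^k\rho^n\log n.$$

**Proof.** The speeds in Theorem 1 increase with $j$. Hence part (b) gives (i) and the left inequality in (ii).

For the right inequality, we use the Cartan–Remez estimate (see [16] for the real case). If $\psi\le0$ is plurisubharmonic on $B_r$ and $\sup_{B_{r/2}}\psi\ge-1$, then $\{\psi<-t\}$ has measure at most $Ce^{-\delta t}$, both in $B_{r/4}$ and in $B_{r/4}\cap\mathbb R^m$. Choose $g_i\notin P_j$. By part (b) for the radius $r/2$, the estimate applies to $\psi=\log|g_i\circ f^n|/(Cn^k\rho^n)$. Take $t=(2/\delta)\log n$ and use the Borel–Cantelli lemma. $\square$

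**Proposition 1.** *Let $\rho$ be a weak Perron number and $k\ge0$ an integer, with $(\rho,k)\ne(1,0)$. Then $\ell_n(g)\asymp n^k\rho^n$ for some polynomial map satisfying $(H_1)$ and $(H_2)$, and some coordinate $g$.*

**Proof.** By Lind's theorem [17], $\rho$ is the spectral radius of an irreducible nonnegative integer matrix $M$. Write $x^M$ for the monomial map with exponent matrix $M$. On blocks $x^{(0)},\dots,x^{(k)}$, with componentwise products, define

$$x^{(0)}\mapsto\tfrac12\,(x^{(0)})^M,\qquad x^{(i)}\mapsto x^{(i-1)}\,(x^{(i)})^M\quad(i\ge1).$$

Both conditions hold. After $n$ steps, the orders in block $i$ are the entries of $\sum_{a\le i}\binom naM^{n-a}\mathbf 1$, which are $\asymp n^i\rho^n$. Apply parts (b) and (c) of Theorem 1 to block $k$ if $\rho>1$, and to block $k-1$ if $\rho=1$. $\square$

## 3. Upper Error Bounds

Let $(R,\mathfrak n)$ be a regular local ring of dimension $d\ge1$ that contains $\mathbb Q$. By a *valuation* we mean a map $\nu:R\to[0,\infty]$ with

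$$\nu(gh)=\nu(g)+\nu(h),\qquad\nu(g+h)\ge\min\{\nu(g),\nu(h)\},$$

and with $\nu(1)=0$, $\nu(0)=\infty$ and $0<\nu(\mathfrak n)<\infty$. The value of an ideal is the least value of its elements. The *kernel* $\{\nu=\infty\}$ is a prime ideal. For a prime $\mathfrak p$, we write $\operatorname{ord}_{\mathfrak p}$ for the order in the localization at $\mathfrak p$.

Since $\nu\ge\nu(\mathfrak n)\operatorname{ord}_{\mathfrak n}$, valuations extend by continuity to the completion $\widehat R=\kappa[[y_1,\dots,y_d]]$. We identify the valuations of $R$, $\widehat R$ and $\kappa[y]_{(y)}$, and likewise their $\mathfrak n$-primary ideals.

A *model* is a projective morphism $\pi:Y\to\mathbb A^d_\kappa$ that is an isomorphism outside $0$, with $Y$ smooth and $\mathfrak n\mathcal O_Y$ locally principal. We require $\pi^{-1}(0)$ to be a simple normal crossing divisor whose components $E_i$ have irreducible or empty intersections.

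Positive weights $\omega_i$ on components that meet define a *monomial valuation*. If $z_i$ are local equations of these components, the value of $g$ is the least weight $\langle\beta,\omega\rangle$ of a monomial $z^\beta$ in the expansion of $g$ along their intersection. The monomial valuations with $v(\mathfrak n)=1$ form a finite simplicial complex $\Sigma_\pi$. For any valuation $\nu$, let $r_\pi\nu$ be the monomial valuation with weights $\nu(z_i)$ on the components through the centre of $\nu$.

We use four facts.

- $(V_1)$ Finitely many $\mathfrak n$-primary ideals can be made locally principal on one model. The inclusion of $\Sigma_\pi$ and the map $r_\pi$ are continuous for pointwise convergence. We have $r_\pi\nu\le\nu$, with equality on every $\mathfrak n$-primary ideal that is locally principal on $Y$. See [9, Section 1] and [18, Sections 3–4].
- $(V_2)$ The complex $\Sigma_\pi$ is contractible. Indeed, its homotopy type is independent of the model [19], and the blow-up of $0$ gives a point.
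- $(V_3)$ A monomial valuation $v$ satisfies $v\le C\operatorname{ord}_{\mathfrak n}$ [20, Corollary 2.5]. For each $\varepsilon>0$, there is an $\mathfrak n$-primary ideal $\mathfrak b$ such that $\nu(\mathfrak b)\ge v(\mathfrak b)$ implies $\nu\ge(1-\varepsilon)v$.
- $(V_4)$ For a monomial valuation $v$, there is $c_0\ge0$ with $v(\partial g/\partial y_i)\ge v(g)-c_0$ for all $g\in\widehat R$ and all $i$.

For the second part of $(V_3)$, put $I_t=\{v\ge t\}$. Theorem A of [20] gives $t_0$ such that $I_{at}\subset I_{t-t_0}^{\,a}$ for all values $t$ of $v$ and all $a\in\mathbb N$. Take $\mathfrak b=I_{t-t_0}$ with $t$ large. Applying the inclusion to high powers of $g$ gives $\nu(g)\ge(1-t_0/t)v(g)$.

Fact $(V_4)$ holds because $\partial/\partial y_i$ has poles on $Y$ only along the $E_i$. After multiplication by a fixed monomial in the $z_i$, it is regular and tangent to these divisors, so it does not lower $v$.

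The next result produces one level of the chain. The endomorphism may act nontrivially on the residue field.

**Proposition 2.** *Let $\varphi$ be a ring endomorphism of $R$ with $\varphi(\mathfrak n)\subset\mathfrak n$ and $\varphi^n(\mathfrak n)\neq0$ for all $n$. There are $\lambda\ge1$ and a monomial valuation $v$ such that*

$$v^{(n)}=\lambda^{-n}\,v\circ\varphi^n$$

*is nondecreasing in $n$ and converges to a valuation $w$ with $w\circ\varphi=\lambda w$. Moreover, $\operatorname{ord}_{\mathfrak n}\varphi^n(\mathfrak n)\asymp\lambda^n$, and $w(g)=\infty$ if and only if $\lambda^{-n}\operatorname{ord}_{\mathfrak n}(\varphi^ng)\to\infty$.*

**Proof.** Extend $\varphi$ to $\widehat R$, and put $\mathfrak a_n=\varphi^n(\mathfrak n)\widehat R$. For each model, the map $v\mapsto r_\pi(v\circ\varphi)/v(\mathfrak a_1)$ is a continuous self-map of $\Sigma_\pi$. By $(V_2)$ and the Lefschetz theorem, it has a fixed point $v_\pi$. With $\lambda_\pi=v_\pi(\mathfrak a_1)\ge1$, we get

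$$v_\pi\circ\varphi\ \ge\ r_\pi(v_\pi\circ\varphi)=\lambda_\pi v_\pi.\tag{4}$$

Fix a log resolution of the product $\mathfrak a_0\cdots\mathfrak a_d$ over $\operatorname{Spec}\widehat R$. Such resolutions exist for nonzero ideals on excellent integral schemes over $\mathbb Q$ [21]. At the centre of $v_\pi$, each of these $d+1$ ideals is generated by a monomial in the equations of the same divisors, at most $d$ in number. Hence $(v_\pi(\mathfrak a_0),\dots,v_\pi(\mathfrak a_d))$ lies in the span of at most $d$ integer vectors from a fixed finite set. There is therefore a finite set $\mathcal P$ of nonzero integer polynomials, independent of $\pi$, such that

$$\sum_{n=0}^dp_n\,v_\pi(\mathfrak a_n)=0\quad\text{for some }\sum_np_nX^n\in\mathcal P.\tag{5}$$

By (4), $v_\pi(\mathfrak a_{n+1})\ge\lambda_\pi v_\pi(\mathfrak a_n)$. Comparing the last nonzero term of (5) with the others gives $\lambda_\pi\le\Lambda$, where $\Lambda$ depends only on $\mathcal P$.

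Given an integer $t\ge d$, take an integer $N>\Lambda^t$ and a model on which $\mathfrak a_n+\mathfrak n^N$ is locally principal for all $n\le t$. Equality holds in (4) on these ideals, so

$$\min\{v_\pi(\mathfrak a_{n+1}),N\lambda_\pi\}=\lambda_\pi\min\{v_\pi(\mathfrak a_n),N\}.$$

By induction, $v_\pi(\mathfrak a_n)=\lambda_\pi^n$ for $n\le t$. Thus $\operatorname{ord}_{\mathfrak n}\mathfrak a_n\le\lambda_\pi^n$ for $n\le t$. By (5), $\lambda_\pi$ is a root of a member of $\mathcal P$, so some value $\lambda$ occurs for infinitely many $t$.

It follows that $\operatorname{ord}_{\mathfrak n}\mathfrak a_n\le\lambda^n$ for all $n$. Take $v=v_\pi$ with $\lambda_\pi=\lambda$. The sequence $v^{(n)}$ is nondecreasing by (4), and $1\le v^{(n)}(\mathfrak n)\le C$ by $(V_3)$. Its limit $w$ is therefore a valuation with $w\circ\varphi=\lambda w$. The remaining claims follow from $\operatorname{ord}_{\mathfrak n}\le v\le C\operatorname{ord}_{\mathfrak n}$. $\square$

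On the kernel of $w$, we only know so far that $v^{(n)}$ tends to infinity. The next estimate prevents it from doing so slowly when two consecutive levels have the same rate.

**Proposition 3.** *In Proposition 2, let $\mathfrak q$ be the kernel of $w$ in $\widehat R$. For all large $n$,*

$$v^{(n)}(g)\ge v(g)+\operatorname{ord}_{\mathfrak q}(g)\qquad\text{for every }g\in\widehat R.$$

**Proof.** We may assume that $\mathfrak q$ has height $e\ge1$. By the Jacobian criterion in characteristic zero, after reordering the variables there are $q_1,\dots,q_e\in\mathfrak q$ that generate $\mathfrak q\widehat R_{\mathfrak q}$ and satisfy

$$J=\det(\partial q_i/\partial y_a)_{i,a\le e}\notin\mathfrak q.$$

Choose $J'\notin\mathfrak q$ with $J'\mathfrak q\subset(q_1,\dots,q_e)$. Inverting the Jacobian matrix gives commuting derivations $D_1,\dots,D_e$ of $\widehat R[1/J]$ with $D_iq_a=\delta_{ia}$.

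Put $\nu=v^{(n)}$, so that $v\le\nu\le w$. For $g\in\widehat R$, the element $J^{2|\beta|}D^\beta g$ is an $\widehat R$-linear combination of derivatives of $g$ of order at most $|\beta|$. By $(V_4)$,

$$\nu(D^\beta g)\ge v(g)-c_1|\beta|,\qquad c_1=c_0+2w(J)<\infty.$$

Set $L=1+w(J')$. For large $n$, we have $\nu(q_i)\ge c_1+L$ for all $i$, because $w(q_i)=\infty$. Then

$$\nu(q^\beta D^\beta g)\ge v(g)+L|\beta|.\tag{6}$$

The same estimate holds for $g/J^a$, with $a\,w(J)$ subtracted on the right.

Consequently, the Taylor series

$$\Theta(g)=\sum_\beta(-q)^\beta D^\beta g/\beta!$$

converges for $g\in\widehat R[1/J]$, in the completion of the fraction field of $\widehat R/\ker\nu$. By Leibniz's rule, $\Theta$ is a ring homomorphism. We have $\Theta(q_i)=0$. Also $\Theta(J')\neq0$, since by (6) its first term has smaller value than all the others. Hence $\Theta$ vanishes on $\mathfrak q\widehat R[1/J]$.

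The binomial theorem gives the inversion formula

$$g=\sum_\beta q^\beta\,\Theta(D^\beta g)/\beta!.$$

The terms with $|\beta|<\operatorname{ord}_{\mathfrak q}(g)$ vanish, because then $D^\beta g\in\mathfrak q\widehat R[1/J]$. By (6), every other term has value at least $v(g)+L\operatorname{ord}_{\mathfrak q}(g)$. $\square$

We now construct the chain. Put $P_0=\mathfrak m$ and $\rho_0=1$. Suppose that $P_{j-1}$ is a prime with $\varphi^{-1}(P_{j-1})=P_{j-1}$.

If some power of $\varphi$ annihilates $P_{j-1}$, stop and put $s=j-1$. Otherwise, apply Proposition 2 to $R=\mathcal O_{P_{j-1}}$. Denote the resulting objects by $\rho_j$, $v_j$ and $w_j$, and let $P_j$ be the kernel of $w_j$ in $\mathcal O$. Then $P_j\subsetneq P_{j-1}$ and $\varphi^{-1}(P_j)=P_j$. The process stops with $s\le m$, and Theorem 1(a) is immediate.

**Proposition 4.** *Let $1\le j\le s$, and suppose that $\rho_0\le\dots\le\rho_j$. Let $i\ge1$ be the least index with $\rho_i=\rho_j$. There is $\delta>0$ such that, for all large $n$,*

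$$\operatorname{ord}(\varphi^ng)\ge\delta\,n^{j-i}\rho_j^n\,v_j(g),\qquad\ell_n(g)\ge\delta\,n^{k_j}\rho_j^n\,v_j(g).\tag{7}$$

*The first inequality holds for all $g\in\mathcal O$. The second holds for all holomorphic $g$ with $|g|\le1$ on $B$.*

**Proof.** Put $\rho=\rho_j$, and let $i\le a<j$. In Proposition 3 at level $a$, the prime $\mathfrak q$ contracts to $P_a$. Hence $\operatorname{ord}_{\mathfrak q}\ge\operatorname{ord}_{P_a}\ge\delta v_{a+1}$ on $\mathcal O$. For some $N$, we therefore have

$$v_a\circ\varphi^N\ge\rho^N(v_a+\delta v_{a+1}).$$

Since $v_{a+1}\circ\varphi\ge\rho v_{a+1}$, induction on $t$ gives $v_a\circ\varphi^{tN}\ge\rho^{tN}(v_a+t\delta v_{a+1})$. Thus $v_a\circ\varphi^n\ge\delta n\rho^nv_{a+1}$ for large $n$.

Splitting $n$ into $j-i$ nearly equal parts yields

$$v_i\circ\varphi^n\ge\delta n^{j-i}\rho^nv_j.$$

This also holds when $i=j$. The derivatives of $g$ of order less than $\operatorname{ord}_{P_{i-1}}(g)$ lie in $P_{i-1}\subset\mathfrak m$. Therefore $\operatorname{ord}\ge\operatorname{ord}_{P_{i-1}}\ge\delta v_i$, which proves the first inequality.

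Since $f^t(B)\subset\theta^tB$, the Schwarz lemma gives

$$\ell_{t+n}(g)\ge t\log(1/\theta)\operatorname{ord}(\varphi^ng).\tag{8}$$

If $\rho>1$, then $k_j=j-i$, and we take $t=1$. If $\rho=1$, then $k_j=j-i+1$, and we take $t\in\{n,n+1\}$. This proves the second inequality. $\square$

## 4. Lower Error Bounds

We will bound $g\circ f^n$ from below through its leading coefficients transversal to the preceding level. The following lemma controls these coefficients.

For a field $K$, a finite set $H\subset K$ and an embedding $\iota:K\to\mathbb C$, write $\|\iota\|=1+\max_{a\in H}\log^+|\iota a|$.

**Lemma 1.** *Let $K$ be a field of characteristic zero with an endomorphism $\varphi$. Let $\mathcal R$ be a domain that is finite over a polynomial subring $K[\zeta]=K[\zeta_1,\dots,\zeta_q]$. Let $\mathcal C\subset\mathcal R$ be a $K$-subalgebra with an injective ring endomorphism $\Phi$ that extends $\varphi$.*

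*Take $0\ne\xi\in\mathcal C$ and $\lambda\ge1$. Suppose that each $\xi_n=\Phi^n\xi$ is a root of a monic polynomial $X^b+c_1X^{b-1}+\dots+c_b$ over $K[\zeta]$ with $\deg c_i\le C_0\,i\lambda^n$.*

*Let $M_n(\iota)$ be the maximum of $\log|\chi(\xi_n)|$ over the homomorphisms $\chi:\mathcal R\to\mathbb C$ that extend $\iota$ and satisfy $\|\chi(\zeta)\|\le1$. Then there are $C$ and a finite set $H$ such that, for all $\iota$ and $n$,*

$$M_n(\iota)\ge-C\sum_{i=0}^n\lambda^{n-i}\|\iota\circ\varphi^i\|.\tag{9}$$

**Proof.** We may assume that $K$ is algebraically closed. Indeed, $\Phi$ extends to the algebraic closure of the fraction field of $\mathcal C$, and it maps $\overline K$ into itself. Replace $\mathcal C$ and $\mathcal R$ by $\overline K\mathcal C$ and $\overline K\mathcal R$, and extend $\iota$. At the end, replace each element of $H$ by the coefficients of its minimal polynomial over $K$.

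For $\tau\in\mathbb C^q$, let $\Lambda_n(\iota,\tau)$ be the maximum of $\log|\chi(\xi_n)|$ over the extensions $\chi$ of $\iota$ with $\chi(\zeta)=\tau$. This is the logarithm of the largest modulus of a root of the specialized minimal polynomial of $\xi_n$. It is plurisubharmonic in $\tau$, and it is at most $C_0\lambda^n\log^+\|\tau\|+O(1)$. The Bernstein–Walsh inequality therefore gives, for every ball $B(\tau_0,t)$,

$$\Lambda_n(\iota,\tau)\le\sup_{B(\tau_0,t)}\Lambda_n(\iota,\cdot)+C_0\lambda^n\log^+\frac{\|\tau-\tau_0\|}{t}.\tag{10}$$

The constant term of the minimal polynomial of $\xi_n$ is a nonzero element of $K[\zeta]$. Hence, for each fixed $n$, we have $M_n(\iota)\ge-C\|\iota\|$ if $H$ is large enough.

Put $\mathcal C_0=\mathcal C$ and $\mathcal C_{a+1}=K\Phi(\mathcal C_a)$. These algebras decrease, so two consecutive ones have the same transcendence degree over $K$. For such an index $a$, the surjection

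$$\mathcal C_a\otimes_{K,\varphi}K\to\mathcal C_{a+1},\qquad c\otimes b\mapsto b\,\Phi(c),$$

is injective, because both sides are domains of the same finite transcendence degree. Replacing $\mathcal C$ by $\mathcal C_a$ and $\xi$ by $\xi_a$, we may assume that $a=0$. The finitely many discarded terms are covered by the preceding paragraph.

Thus $\mathcal C\otimes_{K,\varphi}K$ embeds both in $\mathcal R$ and in the domain $\mathcal R'=\mathcal R\otimes_{K,\varphi}K$. Embed $\mathcal R$ and $\mathcal R'$ compatibly in one field, and let $\mathcal Z$ be the ring that they generate. In $\mathcal Z$, we have $\xi_n\otimes1=\xi_{n+1}$.

Write $\zeta'=\zeta\otimes1$. By Noether normalization, there is a nonzero $D\in\mathcal R'$ such that $\mathcal Z[1/D]$ is finite over a polynomial ring over $\mathcal R'[1/D]$. Replacing $D$ by a multiple, we may take $D\in K[\zeta']$. The polynomial $\iota D$ has fixed degree, so $|\iota D|\ge e^{-C\|\iota\|}$ on some ball $B'$ of fixed radius inside the unit ball.

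Let $\chi':\mathcal R\to\mathbb C$ extend $\iota\circ\varphi$, with $\chi'(\zeta)\in B'$. It defines a homomorphism of $\mathcal R'$ that extends $\iota$. Send the polynomial variables to $0$, extend the result to $\mathcal Z[1/D]$, and restrict it to $\mathcal R$. We obtain an extension $\chi$ of $\iota$ with

$$\chi(\xi_{n+1})=\chi'(\xi_n),\qquad\|\chi(\zeta)\|\le e^{C\|\iota\|}.$$

The bound comes from finitely many fixed equations of integral dependence, whose coefficients we include in $H$. Two applications of (10) now give

$$M_n(\iota\circ\varphi)\le\sup_{B'}\Lambda_n(\iota\circ\varphi,\cdot)+C\lambda^n\le M_{n+1}(\iota)+C\lambda^n\|\iota\|.$$

Iterating this inequality proves (9). $\square$

Let $\mathcal A$ be the ring of functions holomorphic near $\overline B$. It is Noetherian [22], regular and excellent [23, Theorem 102]. Take $r$ so small that $\mathcal A$ contains generators of all the $P_j$, and that their zero sets $V_j\subset B$ are irreducible. Put $\mathfrak p_j=P_j\cap\mathcal A$, and define

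$$a_0(n)=1,\qquad a_j(n)=\sum_{i=0}^n\rho_j^{\,n-i}a_{j-1}(i).$$

**Proposition 5.** *For $0\le j\le s$ and $g\in\mathcal A\setminus\mathfrak p_j$, there are a compact set $\mathcal K\subset V_j$ and a constant $C$ such that*

$$-\log\sup_{\mathcal K}|g\circ f^n|\le C\,a_j(n)\qquad(n\ge0).\tag{11}$$

*For $j\ge1$, the number $\rho_j$ is a weak Perron number of degree at most $\dim(\mathcal A/\mathfrak p_j)_{\mathfrak p_{j-1}}$.*

**Proof.** We use induction on $j$, the case $j=0$ being clear. Write $\mathfrak p=\mathfrak p_{j-1}$ and $\mathfrak p'=\mathfrak p_j$. If $g\notin\mathfrak p$, the induction hypothesis gives (11). So let $g\in\mathfrak p\setminus\mathfrak p'$.

Apply Proposition 2 to $R=\mathcal A_{\mathfrak p}$, obtaining $\lambda$, $v$ and $w$. The map $R\to\mathcal O_{P_{j-1}}$ is flat, and $\mathfrak p$ generates the maximal ideal of its target. It therefore preserves orders. By the last sentence of Proposition 2, $\lambda=\rho_j$ and the kernel of $w$ is $\mathfrak p'R$. Let $K$ be the residue field of $R$.

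*Step 1. A monomial valuation that agrees with $w$ along the iterates of $g$.*

The graded ring $\operatorname{gr}_w$ of $R/\mathfrak p'R$ is a domain. By Abhyankar's inequality, it has finite transcendence degree $d$ over $K$. Choose $g_1=g,g_2,\dots,g_d\in\mathfrak p\setminus\mathfrak p'$ whose initial forms are a transcendence basis.

The initial form of $\varphi g_i$ satisfies a nonzero weighted homogeneous equation over this basis, of weighted degree $\tau_i$. Clear its denominators and lift its nonzero coefficients to $\mathcal A\setminus\mathfrak p$. We obtain

$$p_i=\sum_aQ_{ia}(g_1,\dots,g_d)\,(\varphi g_i)^a,\qquad w(p_i)>\tau_i.\tag{12}$$

Each nonzero summand has $w$-value exactly $\tau_i$, and some summand with $a\ge1$ is present.

Choose $n_0$ and $\varepsilon>0$ with $(1-\varepsilon)v^{(n_0)}(p_i)>\tau_i$ for all $i$, and take $\mathfrak b$ from $(V_3)$. Choose a projective log resolution $Y\to\operatorname{Spec}(\mathcal A/\mathfrak p')$ of the following data: the ideals $\mathfrak p$ and $\mathfrak b\cap\mathcal A$, the elements $g_i$, and those $\varphi^np_i$ with $n<n_0$ that are not in $\mathfrak p'$.

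Let $E_1,\dots,E_e$ be the components of its divisor through the centre of $w$. Let $S$ be the component of their intersection that contains this centre. Let $u$ be the monomial valuation along $S$ whose weight $\omega_i>0$ is the $w$-value of a local equation $z_i$ of $E_i$.

At any point of $S$, the inequality $u(h)\ge t$ means that $h$ lies in the ideal generated by the $z^\beta$ with $\langle\beta,\omega\rangle\ge t$. Hence $u\le w$, with equality on the resolved data. In particular, $u$ is a valuation of $R$, and the generic point of $S$ lies over $\mathfrak p$. Also $u(\mathfrak b)=w(\mathfrak b)\ge v(\mathfrak b)$, so $u\ge(1-\varepsilon)v$.

Put $u^{(n)}=\lambda^{-n}u\circ\varphi^n$. Then, for all $n$ and $i$,

$$u^{(n)}\le w,\qquad u^{(n)}(p_i)>\tau_i.\tag{13}$$

The second inequality follows from the choice of $Y$ when $n<n_0$. For $n\ge n_0$, it follows from $u^{(n)}\ge(1-\varepsilon)v^{(n_0)}$.

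We claim that

$$u(\varphi^ng_i)=\lambda^nw(g_i)\qquad\text{for all }n\text{ and }i.\tag{14}$$

This holds for $n=0$. Suppose that it holds for $n$. Then the $u^{(n)}$-value of each nonzero $Q_{ia}(g_1,\dots,g_d)$ is at least its weighted degree. It is also at most the $w$-value, which equals that degree.

If $u^{(n)}(\varphi g_i)<w(\varphi g_i)$, the summand of (12) with the largest $a$ would have strictly smaller $u^{(n)}$-value than the others. This would give $u^{(n)}(p_i)<\tau_i$, contrary to (13). Thus $u^{(n)}(\varphi g_i)=w(\varphi g_i)$, which is (14) for $n+1$.

*Step 2. The arithmetic of $\lambda$.*

By (14), $\lambda^nw(g)=\langle\beta_n,\omega\rangle$ with $\beta_n\in\mathbb N^e$ and $|\beta_n|\le C\lambda^n$. Hence $\mathbb Z[\lambda]\,w(g)\subset\sum\mathbb Z\omega_i$, and $\lambda$ is an algebraic integer of degree at most $e$. The dimension inequality, applied at the generic point of $S$, gives $e\le\dim R/\mathfrak p'R$.

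Let $\lambda'$ be a conjugate of $\lambda$. The assignment $\lambda^nw(g)\mapsto\lambda'^{\,n}$ extends to a $\mathbb Q$-linear map on $\sum\mathbb Q\omega_i$. Thus $|\lambda'|^n\le C|\beta_n|\le C\lambda^n$, and $|\lambda'|\le\lambda$.

*Step 3. The leading coefficients.*

Choose an affine chart $\operatorname{Spec}\mathcal B$ of $Y$ that meets $S$, in which the $z_i$ define the $E_i$ and generate the ideal of $S$. Write $\mathcal B=\mathcal A[T]/I$, with finitely many variables $T$. The graded ring of $u$ on $\mathcal B$ is the polynomial ring $(\mathcal B/(z))[Z_1,\dots,Z_e]$. Its localization

$$\mathcal R=\big(K\otimes_{\mathcal A}\mathcal B/(z)\big)[Z]$$

is a finitely generated $K$-domain. Let $\xi_{n,i}\in\mathcal R$ be the $u$-initial form of $\varphi^ng_i$, and let $\mathcal C$ be the $K$-algebra generated by all the $\xi_{n,i}$.

By (13) and (14), applying $\varphi^n$ to (12) and taking initial forms gives an equation for $\xi_{n+1,i}$ over $K[\xi_{n,1},\dots,\xi_{n,d}]$. Its leading coefficient is nonzero, by the computation of the values of the $Q_{ia}$ in Step 1. Hence $\mathcal C$ has transcendence degree at most $d$.

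Since $u\le w$, there is a graded homomorphism $\mathcal C\to\operatorname{gr}_w$. By (14), it sends $\xi_{n,i}$ to the $w$-initial form of $\varphi^ng_i$. Its image has transcendence degree $d$, so it is injective. The identity $w\circ\varphi=\lambda w$ gives an injective endomorphism of $\operatorname{gr}_w$. This restricts to an injective endomorphism $\Phi$ of $\mathcal C$ that extends $\varphi$ on $K$ and satisfies $\Phi\xi_{n,i}=\xi_{n+1,i}$.

Put $\xi_n=\xi_{n,1}$. It has the form

$$\xi_n=\sum_{\langle\beta,\omega\rangle=\lambda^nw(g)}b_{n,\beta}Z^\beta,\qquad b_{n,\beta}\in\mathcal B/(z),\quad|\beta|\le C\lambda^n.\tag{15}$$

Choose a Noether normalization $K[\zeta]\subset\mathcal R$. We check the degree condition of Lemma 1.

Let $\mu$ be one of the finitely many extensions of $-\deg$ from $K(\zeta)$ to the fraction field of $\mathcal R$. It is trivial on $K$, so it has a centre on the projective $K$-variety $S_K$. At that centre, the $E_i$ have local equations $o_iz_i$, where the $o_i$ are units at the generic point of $S$. Expanding $\varphi^ng$ in these equations shows that $b_{n,\beta}/o^\beta$ is regular at the centre. Therefore $\mu(b_{n,\beta}Z^\beta)\ge-C|\beta|$, and $\mu(\xi_n)\ge-C\lambda^n$.

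Since this holds for every $\mu$, the coefficients of the minimal polynomial of $\xi_n$ satisfy the required degree bounds.

*Step 4. Evaluation at points.*

Choose a countable $\varphi$-stable subring of $\mathcal A/\mathfrak p$ whose fraction field $K_0$ contains the coefficients of the following objects:

- generators of $I$, and the $z_i$, $\zeta_i$ and $b_{n,\beta}$, written as polynomials in $T$ and $Z$;
- equations of integral dependence of $T$ and $Z$ over $K[\zeta]$;
- the minimal polynomials of the $\xi_n$, and expressions for all the $\xi_{n,i}$ in $T$ and $Z$.

Apply Lemma 1 to $K_0[T,Z]\subset\mathcal R$ and its subalgebra $K_0[\xi_{n,i}:n,i]$. Let $h\in\mathcal A\setminus\mathfrak p$ be a common denominator of the resulting set $H$, with $|h|\le1$ on $B$.

Fix a small closed coordinate ball $U$ in the regular part of $V_{j-1}$, on which the denominators in the equations for $T$ and $Z$ do not vanish. When $j=1$, take $U=\{0\}$. For almost every $x\in U$, evaluation at $x$ defines an embedding $\iota_x:K_0\to\mathbb C$, and

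$$\|\iota_x\circ\varphi^i\|\le C\big(1-\log|h(f^i(x))|\big).$$

On a connected complex manifold, the nonpositive plurisubharmonic functions with supremum at least $-1$ on a fixed compact set are bounded in $L^1_{\rm loc}$. Apply this on a resolution of the irreducible set $V_{j-1}$. By the induction hypothesis for $h$, the mean of $-\log|h\circ f^i|$ over $U$ is at most $Ca_{j-1}(i)$. Averaging (9), we find for each $n$ a point $x\in U$ with

$$M_n(\iota_x)\ge-C\,a_j(n).\tag{16}$$

A homomorphism that attains $M_n(\iota_x)$ gives a point of the analytic space of $S$ over $x$, together with a value of $Z$. By the equations of integral dependence, both stay in compact sets independent of $n$ and $x$.

The analytic space of $\mathcal B$ is smooth at these points, with the $z_i$ among its local coordinates, because its completed local rings agree with those of $\mathcal B$. In such coordinates, $b_{n,\beta}$ is the Taylor coefficient of $z^\beta$ in $g\circ f^n$. Cauchy's inequalities and (15) give

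$$M_n(\iota_x)\le C\lambda^n+\log\sup_{\mathcal K}|g\circ f^n|,$$

where $\mathcal K\subset V_j$ is the image of a fixed compact neighbourhood of these points. Since $\lambda^n\le a_j(n)$, this inequality and (16) prove (11). $\square$

**Proof of Theorem 1.** Part (a) was shown in Section 3. Proposition 5 gives the weak Perron property. It also gives (d), because chains of primes between consecutive $\mathfrak p_j$ can be concatenated.

We next prove that the $\rho_j$ are nondecreasing. Whenever $\rho_0\le\dots\le\rho_j$, the definition of $a_j$ gives

$$a_j(n)\asymp n^{k_j}\rho_j^n.\tag{17}$$

We know that $\rho_1\ge\rho_0$. Suppose that $j\ge2$ is the first index with $\rho_j<\rho_{j-1}$. Then $a_j(n)\asymp a_{j-1}(n)$. Choose $g\in\mathfrak p_{j-1}\setminus\mathfrak p_j$ with $|g|\le1$ on $B$. By (11),

$$\ell_{2n}(g)\le C\,n^{k_{j-1}}\rho_{j-1}^{2n}.$$

On the other hand, Proposition 4 at level $j-1$, applied to $\varphi^ng$, gives

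$$\ell_{2n}(g)=\ell_n(\varphi^ng)\ge\delta\,n^{k_{j-1}}\rho_{j-1}^{\,n}\,v_{j-1}(\varphi^ng).$$

Since $g\in P_{j-1}$, we have $\rho_{j-1}^{-n}v_{j-1}(\varphi^ng)\to\infty$. The two bounds contradict each other.

Now let $g\in P_{j-1}\setminus P_j$, and take $r$ so small that $g\in\mathcal A$ and $|g|\le1$ on $B$. Then $v_j(g)>0$, and (7), (11) and (17) prove (b).

The lower bounds in (c) are the first inequality of (7). The upper bounds follow from (b) and (8), with $t=1$ if $\rho_j>1$ and $t=n$ if $\rho_j=1$. $\square$

## 5. Illustrations

**Example 1.** Consider the system in Example 2 of [1],

$$F(u)=\big(e^{u_1}-1,\ u_2+cu_2^2,\ u_3\big),\qquad c=\tfrac{e-1}2.$$

Method (2) acts on each component separately. For the first component, put $t=1-e^{-u_1}$. Expansion gives

$$z^{(1)}=\Big(\frac1{12}+\frac\alpha4\Big)t^3+\Big(\frac18+\frac\alpha4-\frac{\alpha^2}{12}\Big)t^4+O(t^5),$$

and each further substep multiplies the error by $\frac{1+\alpha}2t^2+O(t^3)$. For the second component, $z^{(1)}=c^2u_2^3+O(u_2^4)$, and the multiplier is $4c^2u_2^2+O(u_2^3)$. The third component is exact after one step.

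For $\alpha=-1/3$, we obtain $P_1=(u_1,u_3)$ and $P_2=(u_3)$, with $\rho_1=2l+3$ and $\rho_2=2l+4$. The norm of the error reveals only $\rho_1$.

**Example 2.** The factor $n^k$ occurs for every member of the family (2). Put $p=2l+3$ and, with coordinates $(u_1,u_2)$, let

$$F(u)=\big(u_1+u_1^2,\ u_2+u_1u_2^{\,p}\big).$$

As in Example 1, $f_1=4^lu_1^p+O(u_1^{p+1})$.

The matrices $J=F'(u)$ and $A=A_0$ are lower triangular. Their $(2,2)$ entries are $1+O(u_2^{p-1})$. Modulo $u_2^{p+1}$, their $(2,1)$ entries are $u_2^p$ and $\gamma u_2^p$, where $\gamma=1-(1-(1-\alpha)^p)/(2\alpha)$. It follows that every $z_2^{(i)}$ is divisible by $u_2^p$, and that

$$f_2=u_2^{\,p}\,q(u),\qquad q(u_1,0)=\Big(\frac{2\gamma}{A_{11}}-\frac1{J_{11}}\Big)F_1\big(z^{(l)}\big).$$

Here $A_{11}=1+u_1+O(u_1^2)$ and $J_{11}=1+2u_1$. Hence $q(u_1,0)$ vanishes at $0$, but not identically.

The numbers $d_n=\operatorname{ord}(u_2\circ f^n)$ satisfy $d_{n+1}=p\,d_n+\operatorname{ord}(q\circ f^n)$. The last term is at least $p^n$, so $d_n/p^n\to\infty$. That term is then a fixed multiple of $p^n$ for large $n$, and $d_n\asymp np^n$. Theorem 1 gives

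$$\ell_n(u_1)\asymp p^n,\qquad\ell_n(u_2)\asymp n\,p^n.$$

**Example 3.** Consider Newton's method with an averaged derivative,

$$x_{n+1}=x_n-F(x_n)/b_n,\qquad b_{n+1}=\tfrac12\big(b_n+F'(x_n)\big),$$

for $F(x)=x+x^2$. With $b=1+t$, the iteration is

$$(x,t)\mapsto\Big(\frac{x(t-x)}{1+t},\ \frac t2+x\Big).$$

After $n$ steps, $t$ has order $1$ and $x$ has order $n+1$. Thus $\ell_n(t)\asymp n$ and $\ell_n(x)\asymp n^2$. The whole state converges linearly, while the approximation of the root converges superlinearly.

**Example 4.** Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$. On the Banach space $c_0$, define

$$F_1(u)=u_1,\qquad F_{i+1}(u)=u_{i+1}+\varepsilon_iu_i^2.$$

Newton's map satisfies $f_1=0$ and $f_{i+1}=\varepsilon_i(u_i^2-2u_if_i)$.

Suppose that $\|u\|\le1/4$ and that the first $n$ coordinates of $u$ vanish. Then the first $n+1$ coordinates of $f(u)$ vanish, and

$$f_{n+2}(u)=\varepsilon_{n+1}u_{n+1}^2,\qquad\|f(u)\|\le2\varepsilon_{n+1}\|u\|^2.$$

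For every $0<r\le1/4$, it follows that

$$-\log\sup_{\|x_0\|<r}\|x_n\|\asymp2^n\Big(1+\sum_{i\le n}2^{-i}\log\frac1{\varepsilon_i}\Big).$$

The choice $\varepsilon_i=\exp(-2^i/i)$ gives the speed $2^n\log n$. The choice $\varepsilon_i=\exp(-\pi^i)$ gives the speed $\pi^n$. Theorem 1 excludes both in finite dimension.

## 6. Conclusions

Near an attracting fixed point, an analytic iteration in $m$ variables has at most $m$ convergence speeds, apart from finite termination. Each is of the form $n^k\rho^n$, measured in correct digits and up to constant factors. The powers of $n$ arise when consecutive levels share a rate, much as they do for a Jordan block. The result applies to method (2) at a simple zero of any finite analytic system.

The constants in our bounds are not explicit, and we have not removed the factor $\log n$ from the statement for almost every initial point. Iterations that are not analytic at the solution, such as Broyden's method or Newton's method at a general singular root, are not covered. Example 4 shows that an infinite-dimensional version needs further hypotheses.
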